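\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Reg}{\mathcal{C}}
\newcommand{\rv}{\mathbf{r}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Fid}{Fid}

\begin{document}

\title{The quintuple resource trade-off for a quantum channel,\\
with an exponential strong converse}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The private dynamic capacity theorem of Wilde and Hsieh describes the exchange
of public bits, private bits, and secret key over a noisy quantum channel. They
asked for the larger trade-off that also includes qubits and ebits. We solve
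this problem for every finite-dimensional memoryless channel, with forward
communication and with net rates, so that any resource may serve as a catalyst.
The capacity region is the regularization of a region given by five entropic
inequalities. We also prove that, at any fixed distance outside it, the
fidelity of every code decays exponentially, however large its catalysts are.
The private dynamic and quantum dynamic capacity regions are slices of this
region, and so both acquire an exponential strong converse. For Hadamard
channels no regularization is needed. We evaluate the region for qubit
dephasing channels and for qubit erasure channels with erasure probability at
most one half. For partial dephasing, it is strictly larger than what can be
reached by time-sharing between the two triple trade-offs and converting
noiseless resources.
\end{abstract}

\section{Introduction}

Secrecy and quantum coherence are closely related. Collins and
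Popescu~\cite{CP02} matched public bits, private bits, and secret key with
classical bits, qubits, and ebits, and observed that the one-time pad then
corresponds to teleportation. The private capacity of a quantum channel was
found by Devetak~\cite{D05} and by Cai, Winter, and Yeung~\cite{CWY04}, and
Devetak built quantum codes out of private ones. Trade-offs between pairs of
resources followed~\cite{DS05,Shor04,DHW08}.

This work culminated in two theorems. The quantum dynamic capacity
theorem~\cite{HW10,WH12a} gives the net rates at which a channel can generate or
consume classical bits, qubits, and ebits. The private dynamic capacity theorem
of Wilde and Hsieh~\cite[Theorem~1]{WH12} does the same for public bits, private
bits, and secret key. Both regions have been evaluated for several families of
channels~\cite{WH12a,WH12,JBW11,WHG12,QW17}. The two theorems leave two questions
open. First, they treat the two sides of the analogy separately, and the
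trade-off among all five resources is posed as an open problem
in~\cite{WH12}. Second, their converses only exclude codes with vanishing error.

For single resources, the second question was settled recently. Kondra
\textit{et al.}~\cite{K26} and Wilde~\cite{W26} proved exponential strong
converses for the quantum and the private capacity, respectively, of degradable
channels. For arbitrary finite-dimensional channels, Cheng and
Tomamichel~\cite{CT26} treated the classical and quantum capacities, Beigi and
Tomamichel~\cite{BT26} treated these and the private capacity, and Cheng,
Hirche, and Tomamichel~\cite{CHT26} found the exact exponent for private
communication. These results concern unassisted codes. The case of unlimited
entanglement assistance was known earlier~\cite{GW15}. We know of no previous
solution of the five-resource problem, and of no strong converse for either
dynamic region of a general channel.

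This article answers both questions. Its main result, the quintuple dynamic
capacity theorem, describes the five-dimensional region of net rates of any
finite-dimensional channel by five regularized inequalities, and shows that the
fidelity decays exponentially outside the region. One channel protocol and five
noiseless protocols generate the whole region. One of the latter belongs to
neither triple trade-off: teleportation over a private channel, whose
measurement outcome survives as secret key.

The converse borrows its main analytic tool from Beigi and
Tomamichel~\cite{BT26}, who approximate the projector onto the range of the
channel isometry by a polynomial of low degree, following an idea
in~\cite{K26}. The additional difficulty here is that a single channel input
must satisfy seven entropy bounds at once. Four come from the ideal final state
of the code. The other three express that the messages are independent of the
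key and entanglement shared beforehand, and they come from the actual state
before decoding. We construct one vector that has all seven properties, and we
pass to entropies without paying for the dimensions of the catalysts.

We then remove the regularization for Hadamard channels, and evaluate the region
for qubit dephasing channels and degradable qubit erasure channels. The
dephasing channel shows that the quintuple region cannot be assembled from the
two triple regions by time-sharing and noiseless conversions.

Section~\ref{sec:def} fixes the model and Section~\ref{sec:thm} states the
theorem. Sections~\ref{sec:ach} and~\ref{sec:conv} prove its direct and converse
parts. Section~\ref{sec:cases} recovers the triple trade-offs,
Section~\ref{sec:had} treats Hadamard channels, and Section~\ref{sec:special}
gives the examples, whose proofs are in the appendix.

\section{Definitions and notation}\label{sec:def}

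All systems are finite-dimensional and logarithms are binary. We write $|N|$ for
the dimension of a system $N$, and $\pi$, $\overline{\Phi}$, $\Phi$ for maximally
mixed, maximally correlated classical, and maximally entangled states. For a
vector $\phi$, not necessarily normalized, $\phi^{N}$ is the marginal of
$\proj{\phi}$ on $N$. The fidelity is
$\Fid(\rho,\tau)=\|\sqrt{\rho}\sqrt{\tau}\|_1^2$, the coherent information is
$I(A\rangle B)=-H(A|B)$, and $H_2$ is the binary entropy. Inequalities between
real vectors hold coordinatewise. We often use two elementary facts about
positive operators.
\begin{itemize}
\item[(E1)] $\rho^{N_1N_2}\leq |N_2|\,\rho^{N_1}\otimes I^{N_2}$. The factor
$|N_2|$ can be dropped if $N_2$ is classical.
\item[(E2)] Applying a contraction to systems that are traced out can only
decrease a marginal, in the operator order.
\end{itemize}

A channel $\N^{A'\to B}$ from Alice to Bob has an isometric extension
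$U_\N^{A'\to BE}$, and Eve receives $E$. The channel is \emph{degradable} if the
channel to Eve equals $\N$ followed by some channel from $B$ to $E$. It is a
\emph{Hadamard channel} if this degrading map can be taken to be a measurement
followed by a state preparation.

A code may both generate and consume each resource. The table lists its
registers. The size of a register is the logarithm of its dimension, and
registers listed together have the same size.
\begin{center}
\begin{tabular}{l|cc|cc|c}
resource & generated & size & consumed & size & net amount\\\hline
public communication & $K,\hat K$ & $\bar r$ & $L$ & $\tilde r$ & $r=\bar r-\tilde r$\\
private communication & $M,\hat M$ & $\bar p$ & $J$ & $\tilde p$ & $p=\bar p-\tilde p$\\
secret key & $T,\hat T$ & $\bar s$ & $W$ & $\tilde s$ & $s=\bar s-\tilde s$\\
quantum communication & $C,\hat C$ & $\bar q$ & $V$ & $\tilde q$ & $q=\bar q-\tilde q$\\
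entanglement & $D,\hat D$ & $\bar g$ & $Z',Z$ & $\tilde g$ & $g=\bar g-\tilde g$
\end{tabular}
\end{center}
An \emph{$n$-code} works as follows. The messages $K,M$ and the shared key $W$
are independent and uniform. Alice holds the halves $C'$ and $Z'$ of
$\Phi^{CC'}\otimes\Phi^{ZZ'}$, where $C$ is the reference for her quantum message
and Bob holds $Z$. Depending on $(k,m,w)$, she applies an instrument from $C'Z'$
to $A'^{n}DV$ with classical outcome $(l,j,t)$. She keeps $T$ and $D$, sends
$A'^n$ through $\N^{\otimes n}$, and sends $L,J,V$ noiselessly. Depending on
$(l,j,w)$, Bob applies a channel from $B^nZV$ to
$\hat K\hat M\hat T\hat C\hat D$, whose first three outputs are classical. Eve
sees $E^n$ and both public registers $K$ and $L$. Local workspace stays in the
laboratories. There is no communication from Bob to Alice.

An \emph{ideal state} is any state of the form
\begin{equation}\label{eq:ideal}
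\Omega=\overline{\Phi}^{M\hat M}\otimes\overline{\Phi}^{T\hat T}\otimes
\Phi^{C\hat C}\otimes\Phi^{D\hat D}\otimes
\sum_{k,l}\proj{k,k,l}^{K\hat KL}\otimes\tau_{kl}^{E^n},\qquad \tau_{kl}\geq0.
\end{equation}
The \emph{fidelity} of the code is $f=\max_\Omega\Fid(\omega,\Omega)$, where
$\omega$ is its final state on these registers. This measures reliability and
secrecy jointly, as in~\cite{WTB17,BT26,CHT26}. The \emph{rate vector} of the
code is
\[
\rv=(R,P,S,Q,G)=\tfrac1n(r,p,s,q,g).
\]
We write $G$ for the ebit rate because $E$ denotes Eve. As
in~\cite{WH12a,WH12}, only net amounts are counted. The \emph{quintuple capacity
region} $\Reg(\N)$ is the set of limits of rate vectors of sequences of
$n$-codes, $n=1,2,\dots$, whose fidelity tends to one. It is closed, by a
diagonal argument.

The security condition of~\cite{WH12} also asks that $J$ and $W$ be secret
jointly with $M$ and $T$. We ask for secrecy of the generated resources only.
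Our converse therefore covers the codes of~\cite{WH12}, and it also covers the
one-time pad, in which $M\oplus W$ becomes public.

\section{The quintuple dynamic capacity theorem}\label{sec:thm}

An \emph{ensemble state} for $\N$ is a state
\begin{equation}\label{eq:sigma}
\sigma^{XYABE}=\sum_{x,y}p_{XY}(x,y)\,\proj{x}^X\otimes\proj{y}^Y\otimes
U_\N\,\rho_{xy}^{AA'}\,U_\N^\dagger ,
\end{equation}
where the states $\rho_{xy}^{AA'}$ may be mixed. We use $F$ for a system that
purifies them. Let $\Reg_\sigma$ be the set of all $(R,P,S,Q,G)\in\mathbb{R}^5$
with
\begin{align}
R+P+2Q&\leq I(AXY;B)_\sigma,\label{eq:1}\\
Q+G&\leq I(A\rangle BXY)_\sigma,\label{eq:2}\\
R+P+Q+G&\leq I(XY;B)_\sigma+I(A\rangle BXY)_\sigma,\label{eq:3}\\
P+S+Q+G&\leq I(Y;B|X)_\sigma-I(Y;E|X)_\sigma+I(A\rangle BXY)_\sigma,\label{eq:4}\\
R+P+S+Q+G&\leq I(XY;B)_\sigma-I(Y;E|X)_\sigma+I(A\rangle BXY)_\sigma.\label{eq:5}
\end{align}
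We abbreviate these inequalities as $\Lambda\rv\leq b(\sigma)$, with
$b=(b_1,\dots,b_5)$. The linear map $\Lambda$ is invertible. Let
$\Reg^{(1)}(\N)$ be the union of $\Reg_\sigma$ over all ensemble states for $\N$,
and put
\[
\zeta(\theta)=\sqrt{\theta}\,\log(8/\theta).
\]

\begin{theorem}[Quintuple dynamic capacity]\label{thm:main}
Let $\N$ be a finite-dimensional quantum channel.
\begin{enumerate}
\item[(a)] Its quintuple capacity region is
\begin{equation}\label{eq:reg}
\Reg(\N)=\overline{\bigcup_{k\geq1}\frac1k\,\Reg^{(1)}(\N^{\otimes k})}.
\end{equation}
\item[(b)] There is a constant $c$, depending only on $|B||E|$, with the
following property. If $\frac{\log 2n}{n}\leq\theta\leq1$ and an $n$-code with
rate vector $\rv$ has fidelity at least $2^{-n\theta}$, then some ensemble state
$\sigma$ for $\N^{\otimes n}$ satisfies
\[
(\Lambda\rv)_i\leq\tfrac1n\,b_i(\sigma)+c\,\zeta(\theta),\qquad i=1,\dots,5.
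\]
\item[(c)] For every $\gamma>0$ there are $\alpha>0$ and $n_0$, depending only on
$\gamma$ and $|B||E|$, such that every $n$-code with $n\geq n_0$ whose rate vector
has Euclidean distance at least $\gamma$ from $\Reg(\N)$ has fidelity less than
$2^{-\alpha n}$.
\end{enumerate}
\end{theorem}

Parts (b) and (c) assume no bound on the ten individual register sizes. If $A$
is trivial and $Q=G=0$, then \eqref{eq:1}--\eqref{eq:5} reduce to the three
inequalities of~\cite[Theorem~1]{WH12}.

The proof has two parts. Section~\ref{sec:ach} shows that the right side of
\eqref{eq:reg} is achievable. Section~\ref{sec:conv} proves (b), from which the
reverse inclusion and (c) follow.

\section{The achievable rate region}\label{sec:ach}

\subsection{Unit resource protocols}

The following five protocols do not use the channel and have fidelity one. Here
$e_1,\dots,e_5$ is the standard basis of $\mathbb{R}^5$.
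\begin{center}
\begin{tabular}{l|c|c}
protocol & $(R,P,S,Q,G)$ & image under $\Lambda$\\\hline
entanglement distribution & $(0,0,0,-1,1)$ & $-2e_1$\\
super-dense coding of private bits & $(0,2,0,-1,-1)$ & $-2e_2$\\
private teleportation & $(0,-2,2,1,-1)$ & $-2e_3$\\
private-to-public transmission & $(1,-1,0,0,0)$ & $-e_4$\\
one-time pad & $(-1,1,-1,0,0)$ & $-e_5$
\end{tabular}
\end{center}
In private teleportation, Alice sends the outcome of her Bell measurement over
the private channel. The outcome is uniform, unknown to Eve, and independent of
the teleported state after Bob's correction, so both parties keep it as key.
This is a decohered form of Harrow's coherent teleportation~\cite{H04}. It cannot
be built from the protocols of the two triple trade-offs: the other four above,
ordinary teleportation, secret key distribution, and the measurement of an ebit
to obtain key all satisfy $R+P+S+3Q+G\leq0$, and private teleportation does not.

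By the last column, the five protocols generate the cone
$\Reg_0=\{\rv:\Lambda\rv\leq0\}$. Running them alongside a code adds the net
rates and does not lower the fidelity. Since
$\Reg_\sigma=\Lambda^{-1}b(\sigma)+\Reg_0$, it remains to achieve one point for
each $\sigma$.

\subsection{The channel protocol}

\begin{proposition}\label{prop:vertex}
For every ensemble state $\sigma$ for $\N$, the vector
\begin{equation}\label{eq:vertex}
\Big(I(X;B),\ I(Y;B|X),\ -I(Y;E|X),\ \tfrac12I(A;B|XY),\
\tfrac12I(A;B|XY)-H(A|XY)\Big)
\end{equation}
is achievable.
\end{proposition}

Substitution shows that \eqref{eq:vertex} equals $\Lambda^{-1}b(\sigma)$. It
contains the rates of the publicly-enhanced private father protocol~\cite{HW09}
and of the classically-enhanced father protocol~\cite{HW08} as special cases. We
obtain the code by reversing a source-coding experiment, in the manner of Renes
and Renner~\cite{RR11}. We use three known results. Fix $\delta>0$ and write
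$[a]=\max\{0,\lfloor a\rfloor\}$. ``Asymptotically'' refers to a trace distance
that tends to zero with the block length.
\begin{itemize}
\item[(A1)] \emph{Privacy amplification}~\cite{R05}. Take $n$ copies of a state
on $N_1N_2$ with $N_1$ classical. Apply a uniformly random function from $N_1^n$
to $[n(H(N_1|N_2)-\delta)]$ bits. On average over the function, the output is
asymptotically uniform and independent of $N_2^n$.
\item[(A2)] \emph{Compression with quantum side information}~\cite{DW03}. In the
same setting there is a function of $N_1^n$, with
$\lceil n(H(N_1|N_2)+\delta)\rceil$ bits, given which a measurement of $N_2^n$
recovers $N_1^n$ with vanishing error probability.
\item[(A3)] \emph{Decoupling}~\cite{ADHW09}. Take $m$ copies of a pure state on
$AN_1N_2$. Compress $A^m$ to $\lceil m(H(A)+\delta)\rceil$ qubits by Schumacher
compression, which leaves the global state asymptotically pure, and apply a Haar
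random unitary. On average over the unitary, the first
$[m(\frac12I(A;N_1)-\delta)]$ qubits are asymptotically maximally mixed and
independent of $N_2^m$.
\end{itemize}

\begin{proof}
We first describe an experiment in which Alice produces all the registers,
including those that should be inputs. She draws $(X^n,Y^n)$ independently from
$p_{XY}$ and prepares $\bigotimes_i\rho_{x_iy_i}^{AA'}$. The systems $A'^n$ will
go through the channel.

\emph{Classical registers.} Let $K$ be a hash of $X^n$ with $[n(H(X)-\delta)]$
bits. Let $(M_1,M')$ be a hash of $Y^n$ with $[n(H(Y|X)-\delta)]$ bits, of which
$M_1$ is the first $[n(H(Y|EX)-\delta)]$. By three applications of (A1), we can
fix the hash functions so that, asymptotically,
\begin{enumerate}
\item[(i)] $K$ is uniform, and $(M_1,M')$ is uniform and independent of $X^n$;
\item[(ii)] $M_1$ is uniform and independent of $X^nE^n$.
\end{enumerate}
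Let $M_2$ be a fresh uniform string as long as $M'$, and put $M=(M_1,M_2)$ and
$W=M'\oplus M_2$. Let $L$ and $J$ be the compressions of $X^n$ and $Y^n$ given by
(A2), at rates $H(X|B)+\delta$ and $H(Y|BX)+\delta$. The registers $T$ and $D$
are trivial.

\emph{Quantum registers.} Put $m_{xy}=[n(p_{XY}(x,y)-\delta)]$. With probability
tending to one, every pair $(x,y)$ occurs at least $m_{xy}$ times. Call such
sequences good; on the others Alice puts a fixed state in $CZV$. For each pair,
she compresses the $A$ systems of its first $m_{xy}$ occurrences and applies a
unitary. She assigns the first $[m_{xy}(\frac12I(A;B)_{xy}-\delta)]$ qubits to
$C$, and further qubits to $Z$ until $[m_{xy}(H(A)_{xy}-\delta)]$ have been
assigned. Here the subscript denotes conditioning on $(x,y)$. The remaining
qubits and the unused $A$ systems form $V$, which has size $O(\delta n)$.

Apply (A3) with $(N_1,N_2)=(B,EF)$, and again with $N_1=BEF$ and $N_2$ trivial.
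We can then fix the unitaries so that, given any good sequences and
asymptotically,
\begin{enumerate}
\item[(iii)] $C$ is maximally mixed and independent of $E^nF^n$;
\item[(iv)] $CZ$ is maximally mixed.
\end{enumerate}
The convergence is uniform, since the state of the positions used is the same
for all good sequences.

\emph{Decoding.} These operations leave the state of $X^nY^nB^nE^n$ unchanged.
Bob therefore recovers $X^n$ from $LB^n$, and then $Y^n$ from $JX^nB^n$. By the
gentle measurement lemma he can do so with vanishing disturbance of the global
state. He computes $K$, $M_1$, and $M_2=M'\oplus W$. By (iii) and Uhlmann's
theorem, a channel on $B^nZV$ that depends on $(x^n,y^n)$ asymptotically produces
$\Phi^{C\hat C}$. Since this state is pure, it is also asymptotically independent
of all other registers. By (ii), $M$ is asymptotically uniform and independent of
$KLE^n$, because $K$ and $L$ are functions of $X^n$ and $M_2$ is fresh. The final
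state is thus asymptotically ideal.

\emph{Reversal.} By (i) and (iv), the state of $KMWCZ$ in the experiment is
asymptotically maximally mixed. In a code it is exactly maximally mixed. Let
$v_{kmw}$ be the state of $CZA'^nVLJ$ in the experiment, conditioned on
$(k,m,w)$, and chosen arbitrarily if this triple does not occur. By Uhlmann's
theorem, some channel from $C'Z'$ to $A'^nVLJ$ maps
$\Phi^{CC'}\otimes\Phi^{ZZ'}$ to a state whose fidelity with $v_{kmw}$ is
$\Fid(v_{kmw}^{CZ},\pi)$. Measuring $L$ and $J$ afterwards does not lower this
fidelity. Take these instruments as the encoder. The resulting state before the
channel asymptotically equals that of the experiment, so with the decoder above
the fidelity of the code tends to one.

Up to $O(\delta)$, the net rates are
\begin{gather*}
R=H(X)-H(X|B),\qquad P=H(Y|X)-H(Y|BX),\qquad S=H(Y|EX)-H(Y|X),\\
Q=\tfrac12I(A;B|XY),\qquad G=Q-H(A|XY).
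\end{gather*}
Letting $\delta\to0$ gives \eqref{eq:vertex}.
\end{proof}

Apply the proposition to $\N^{\otimes k}$, leaving fewer than $k$ channel uses
idle, and add the cone $\Reg_0$. This shows that $\Reg(\N)$ contains the right
side of \eqref{eq:reg}.

\section{Catalytic strong converse}\label{sec:conv}

In this section $\frac{\log2n}{n}\leq\theta\leq1$ and $\kappa=|B||E|$, and
constants implied by $O(\cdot)$ depend only on $\kappa$. Note that
$n\zeta(\theta)\geq3n\theta\geq3$. Let
\[
\Pi=(U_\N U_\N^\dagger)^{\otimes n}.
\]
A vector is the output of $U_\N^{\otimes n}$ on some input exactly when $\Pi$
fixes it. We will build from the code a vector $\phi$ that obeys seven operator
inequalities but need not be a channel output. Normalizing $\Pi\phi$ will give
the state $\sigma$.

\subsection{From operator inequalities to entropies}

The first lemma replaces the usual appeal to continuity of the entropy, which
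would involve the sizes of the catalysts. For positive operators let
$\mathbb{D}(\rho\|\tau)=\Tr\rho(\log\rho-\log\tau)$.

\begin{lemma}\label{lem:rel}
Let $\rho$ be a state, let $\tau,\Delta\geq0$, and let $\lambda\geq1$. If
$\rho\leq\tau+\Delta$ and $\Delta\leq\lambda\tau$, then
$\mathbb{D}(\rho\|\tau)\leq2\log(1+\lambda)\Tr\Delta$.
\end{lemma}

\begin{proof}
Restrict to the support of $\tau$. By operator monotonicity of the logarithm,
$\log(\tau+\Delta)-\log\tau$ is positive and
\[
\mathbb{D}(\rho\|\tau)\leq\Tr\rho\,\big(\log(\tau+\Delta)-\log\tau\big)
\leq\mathbb{D}(\tau+\Delta\|\tau).
\]
Put $\tau_0=\tau-\Delta/\lambda\geq0$. Relative entropy is jointly convex and
homogeneous, hence subadditive, so
\[
\mathbb{D}(\tau+\Delta\|\tau)\leq\mathbb{D}(\tau_0\|\tau_0)
+\mathbb{D}\big((1+1/\lambda)\Delta\,\big\|\,\Delta/\lambda\big)
=(1+1/\lambda)\log(1+\lambda)\Tr\Delta.\qedhere
\]
\end{proof}

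The second lemma uses a theorem of Buhrman, Cleve, de Wolf, and
Zalka~\cite{BCWZ99}. There is a constant $c_0\geq1$ such that, for all $n$ and
$0<\delta\leq1/3$, some real multilinear polynomial of degree at most
$c_0\sqrt{n\log(1/\delta)}$ is within $\delta$ of the AND function at every point
of $\{0,1\}^n$. The approximation of $\Pi$ below and the estimate
\eqref{eq:dom} follow~\cite[Sections~3 and~4]{BT26}.

\begin{lemma}\label{lem:proj}
Let $\phi$ be a vector on $N_1N_2N_3B^nE^n$ with $\|\phi\|\leq1$ and
$a=\|\Pi\phi\|\geq2^{-2n\theta}$, and put $\chi=\Pi\phi/a$. Let $N$ stand for
either $N_2$ or $N_2E^n$. Suppose that
\[
\phi^{N_1N}\leq2^{-h}\,I^{N_1}\otimes\tau^N
\]
for some real $h$ and some $\tau\geq0$ with $\Tr\tau\leq1$. Then
$H(N_1|N)_\chi\geq h-O(n\zeta(\theta))$.
\end{lemma}

\begin{proof}
Take $\delta=2^{-3n\theta}$ and $d=\min\{n,\lceil c_0n\sqrt{3\theta}\rceil\}$, so
that $n\sqrt\theta\leq d\leq3c_0n\sqrt\theta$. Let $\Pi_i$ be
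$U_\N U_\N^\dagger$ on $B_iE_i$. These projectors commute. Substituting them into
the approximating polynomial gives an operator $\widetilde\Pi$ with
$\|\widetilde\Pi-\Pi\|_\infty\leq\delta$. The polynomial is bounded by $2$ on the
cube, and hence so are its Fourier coefficients:
\[
\widetilde\Pi=\sum_{\mathcal{I}\subseteq\{1,\dots,n\},\ |\mathcal{I}|\leq d}
c_{\mathcal{I}}\prod_{i\in\mathcal{I}}(2\Pi_i-I),\qquad|c_{\mathcal{I}}|\leq2 .
\]

Expand an operator on $B^nE^n$ in tensor products of Weyl unitaries on the $2n$
factors, and call the sum of the absolute values of the coefficients its weight.
A contraction on $B_iE_i$ has $\kappa^2$ coefficients, whose squared moduli sum
to at most one, so its weight is at most $\kappa$. Thus $\Pi$ has weight at most
$\kappa^n$, and $\widetilde\Pi$ has weight at most
\[
2\kappa^d\sum_{j\leq d}\binom nj\leq\Gamma:=2(e\kappa n/d)^d,
\qquad\text{where}\quad\log\Gamma=O(n\zeta(\theta)).
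\]

Suppose $\Theta=\sum_jc_j\,u_j^{B^n}\otimes v_j^{E^n}$ has weight at most $w$. By
the Cauchy--Schwarz inequality,
$\Theta\proj\phi\Theta^\dagger\leq
w\sum_j|c_j|(u_j\otimes v_j)\proj\phi(u_j\otimes v_j)^\dagger$. Taking the
marginal gives
\begin{equation}\label{eq:dom}
(\Theta\phi)^{N_1N}\leq w^2\,2^{-h}\,I\otimes\tau_\Theta,\qquad
\Tr\tau_\Theta\leq1.
\end{equation}
Here $\tau_\Theta=w^{-1}\sum_j|c_j|v_j\tau v_j^\dagger$ if $N$ contains $E^n$,
and $\tau_\Theta=\tau$ otherwise.

Apply \eqref{eq:dom} to $\widetilde\Pi$ with $w=\Gamma$, and to
$\Pi-\widetilde\Pi$ with $w=\Gamma(1+\kappa^n)$. Call the resulting operators
$\tau_1$ and $\tau_2$, and set
\[
\tau'=\frac{4\Gamma^2}{a^2}\,2^{-h}\,I\otimes\frac{\tau_1+\tau_2}{2},\qquad
\Delta=\frac2{a^2}\big((\Pi-\widetilde\Pi)\phi\big)^{N_1N}.
\]
Since $\proj{u+v}\leq2\proj u+2\proj v$, we have
\[
\chi^{N_1N}\leq\tau'+\Delta,\qquad\Delta\leq(1+\kappa^n)^2\tau',\qquad
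\Tr\Delta\leq\frac{2\delta^2}{a^2}\leq2\cdot2^{-2n\theta}\leq\frac1{2n^2}.
\]
Lemma~\ref{lem:rel} gives $\mathbb{D}(\chi^{N_1N}\|\tau')\leq O(1)$. On the other
hand $(\tau_1+\tau_2)/2$ has trace at most one, so
\[
\mathbb{D}(\chi^{N_1N}\|\tau')\geq-H(N_1|N)_\chi+h-2\log(2\Gamma/a).
\]
The claim follows because $\log(1/a)\leq2n\theta$.
\end{proof}

\subsection{Proof of the converse}

Fix an $n$-code with fidelity $f\geq2^{-n\theta}$ and an ideal state $\Omega$ that
attains it. Combining the identifications of~\cite{WH12a,WH12}, put
\[
X=KL,\qquad Y=MTWJ,\qquad A=CDZV.
\]
Call a vector \emph{aligned} if it has the form
$\sum_{x,y}\ket x^X\ket x^{X'}\ket y^Y\ket y^{Y'}\ket{\phi_{xy}}$, and call the
vectors $\phi_{xy}$ its branches. The state just before decoding has an aligned
purification $\psi$, with branches on $AFB^nE^n$, and $\Pi\psi=\psi$. We may take
$F$ as large as we like. Write $\hat E=E^nFX'Y'$.

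\medskip\noindent\emph{Step 1: three inequalities for the actual state.}
The encoder does not change the state of $KMWCZ$, which is maximally mixed. Use
(E1) to adjoin the classical registers $L,T,J$ and the quantum registers $D,V$.
This gives $\psi^N\leq2^{-h_N}I$ for $N=X,\ XY,\ AXY$, with
\begin{equation}\label{eq:hN}
h_X=\bar r,\qquad h_{XY}=\bar r+\bar p+\tilde s,\qquad
h_{AXY}=\bar r+\bar p+\tilde s+q-g.
\end{equation}

\medskip\noindent\emph{Step 2: four inequalities from the ideal state.}
Let $\mathcal{U}$ be an isometric extension of the decoder, controlled on $LJW$.
Then $\mathcal{U}\psi$ purifies $\omega$. By Uhlmann's theorem, $\Omega$ has a
purification $\eta_0$ on the same systems with
$\langle\mathcal{U}\psi|\eta_0\rangle=\sqrt f$. Let $\eta$ be the projection of
$\eta_0$ onto the aligned vectors. Since $\mathcal{U}\psi$ is aligned, the overlap
is still $\sqrt f$.

The marginal of $\eta$ on the registers of \eqref{eq:ideal} is at most $\Omega$.
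Indeed, the projector has the form $\sum_u\proj u^{KLMT}\otimes P_u$, where the
$P_u$ are mutually orthogonal projectors on $X'Y'WJ$. These systems are traced
out, so the cross terms vanish. By (E2), what remains is at most
$\sum_u\proj u\,\Omega\,\proj u=\Omega$.

Comparing supports, we see that $\eta$ contains
$\Phi^{C\hat C}\otimes\Phi^{D\hat D}$ as a tensor factor, and that
$\hat K\hat M\hat T$ is an exact copy of $KMT$ in $\eta$. Let $N$ be trivial,
$MT$, or $KMT$. Then $N$ is classical in $\eta^{N\hat E}$, because its copy has
been traced out. By (E1),
\begin{equation}\label{eq:eta1}
\eta^{CDN\hat E}=\pi^{CD}\otimes\eta^{N\hat E}
\leq2^{-\bar q-\bar g}\,I^{CDN}\otimes\eta^{\hat E}.
\end{equation}
Also $WJ$ is classical in $\eta^{XYE^n}$, so
\begin{equation}\label{eq:eta2}
\eta^{XYE^n}\leq I^{WJ}\otimes\Omega^{MTXE^n}
=2^{-\bar p-\bar s}\,I^Y\otimes\Omega^{XE^n}.
\end{equation}

Put $\phi=\mathcal{U}^\dagger\eta$. It is aligned, has norm at most one, and
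satisfies $\langle\psi|\phi\rangle=\sqrt f$. The contraction $\mathcal{U}^\dagger$
acts only on systems that are traced out in \eqref{eq:eta1}, so
$\phi^{CDN\hat E}\leq\eta^{CDN\hat E}$. For the three choices of $N$, use (E1) to
adjoin $ZV$, $ZVWJ$, and $ZVWJL$, respectively. Applying (E2) to each branch also
gives $\phi^{XYE^n}\leq\eta^{XYE^n}$. We obtain
\begin{align}
\phi^{A\hat E}&\leq2^{-(q+g)}\,I\otimes\eta^{\hat E},\label{eq:o1}\\
\phi^{AY\hat E}&\leq2^{-(q+g-\tilde p-\tilde s)}\,I\otimes\eta^{\hat E},\label{eq:o2}\\
\phi^{AXY\hat E}&\leq2^{-(q+g-\tilde r-\tilde p-\tilde s)}\,I\otimes\eta^{\hat E},\label{eq:o3}\\
\phi^{YXE^n}&\leq2^{-(\bar p+\bar s)}\,I\otimes\Omega^{XE^n}.\label{eq:o4}
\end{align}

\medskip\noindent\emph{Step 3: one vector for all seven inequalities.}
A \emph{filter} is a map on aligned vectors that applies a projector $P_{xy}^A$ to
each branch $\phi_{xy}$. By (E2), a filter can only decrease the marginals on
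$XYE^n$, $XY$, and $X$. It also preserves \eqref{eq:o1}--\eqref{eq:o3}. To see
this, write it as the projector $\sum_{x,y}\proj{x,y}^{X'Y'}\otimes P_{xy}^A$ on
$A\hat E$. Since $\eta^{\hat E}$ is block diagonal in $X'Y'$, this projector
commutes with the right sides, and conjugating by it can only decrease them.

For $N=X$, $XY$, $AXY$ in this order, do the following. Let $P_N$ project onto the
eigenvalues of the current marginal $\phi^N$ that exceed $(36/f)2^{-h_N}$, and
replace $\phi$ by $(I-P_N)\phi$. This is a filter, because $\phi^N$ is block
diagonal in its classical registers. The rank of $P_N$ is at most $f2^{h_N}/36$,
so Step~1 gives $\|P_N\psi\|^2\leq f/36$. Each replacement therefore changes
$\langle\psi|\phi\rangle$ by at most $\sqrt f/6$. Later filters preserve the
bounds created by earlier ones. The final vector $\phi$ is aligned and satisfies
\eqref{eq:o1}--\eqref{eq:o4} together with
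\begin{equation}\label{eq:o5}
\phi^N\leq\frac{36}{f}\,2^{-h_N}I\qquad(N=X,\ XY,\ AXY).
\end{equation}
Since $\Pi\psi=\psi$, it also satisfies
$\|\Pi\phi\|\geq|\langle\psi|\phi\rangle|\geq\sqrt f/2\geq2^{-2n\theta}$.

\medskip\noindent\emph{Step 4: the five bounds.}
The vector $\chi=\Pi\phi/\|\Pi\phi\|$ is aligned and fixed by $\Pi$. Hence
$\sigma=\chi^{XYAB^nE^n}$ is an ensemble state for $\N^{\otimes n}$. Apply
Lemma~\ref{lem:proj} to \eqref{eq:o1}--\eqref{eq:o5}, and note that
$\log(36/f)=O(n\zeta(\theta))$. Writing $\gtrsim$ for an inequality that holds up
to $O(n\zeta(\theta))$, and using the purity of $\chi$ for the equalities, we get
\begin{align*}
-H(A|B^nXY)=H(A|\hat E)&\gtrsim q+g,
&H(X)&\gtrsim\bar r,\\
-H(AY|B^nX)=H(AY|\hat E)&\gtrsim q+g-\tilde p-\tilde s,
&H(XY)&\gtrsim\bar r+\bar p+\tilde s,\\
-H(AXY|B^n)=H(AXY|\hat E)&\gtrsim q+g-\tilde r-\tilde p-\tilde s,
&H(AXY)&\gtrsim\bar r+\bar p+\tilde s+q-g,\\
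H(Y|E^nX)&\gtrsim\bar p+\bar s.
\end{align*}
By the chain rule, each $b_i(\sigma)$ is a sum of at most three of these
quantities:
\begin{align*}
b_1&=H(AXY)-H(AXY|B^n)&&\gtrsim r+p+2q,\\
b_2&=-H(A|B^nXY)&&\gtrsim q+g,\\
b_3&=H(XY)-H(AXY|B^n)&&\gtrsim r+p+q+g,\\
b_4&=H(Y|E^nX)-H(AY|B^nX)&&\gtrsim p+s+q+g,\\
b_5&=H(X)+H(Y|E^nX)-H(AXY|B^n)&&\gtrsim r+p+s+q+g.
\end{align*}
This proves part (b) of Theorem~\ref{thm:main}.

By (b), the vector $\rv-c\,\zeta(\theta)\Lambda^{-1}(1,1,1,1,1)$ lies in
$\frac1n\Reg^{(1)}(\N^{\otimes n})$. So $\rv$ is within distance
$c'\zeta(\theta)$ of the right side of \eqref{eq:reg}, where $c'$ depends only on
$\kappa$. For codes with fidelity tending to one, take $\theta=(\log2n)/n$. Then
$\zeta(\theta)\to0$, which completes the proof of (a). For (c), choose
$\alpha\in(0,1]$ with $c'\zeta(\alpha)<\gamma$, and choose $n_0$ so that
$(\log2n)/n\leq\alpha$ for $n\geq n_0$. A fidelity of at least $2^{-\alpha n}$
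would then contradict the distance assumption.\qed

\section{Comparison with the two triple trade-offs}\label{sec:cases}

The private dynamic region $\Reg_{\mathrm{RPS}}(\N)$ of~\cite{WH12} is the
regularized union of the regions
\[
R+P\leq I(XY;B),\quad P+S\leq I(Y;B|X)-I(Y;E|X),\quad
R+P+S\leq I(XY;B)-I(Y;E|X),
\]
over ensemble states with trivial $A$. The quantum dynamic region
$\Reg_{\mathrm{CQE}}(\N)$ of~\cite{HW10,WH12a} is the regularized union of
\[
R+2Q\leq I(AX;B),\quad Q+G\leq I(A\rangle BX),\quad
R+Q+G\leq I(X;B)+I(A\rangle BX),
\]
over ensemble states with trivial $Y$ and pure $\rho_x^{AA'}$. Each is both a
slice and a linear image of the quintuple region.

\begin{proposition}\label{prop:slices}
For every finite-dimensional channel,
\begin{align*}
\Reg_{\mathrm{RPS}}(\N)&=\{(R,P,S):(R,P,S,0,0)\in\Reg(\N)\}
=\{(R,\,P+Q+G,\,S):\rv\in\Reg(\N)\},\\
\Reg_{\mathrm{CQE}}(\N)&=\{(R,Q,G):(R,0,0,Q,G)\in\Reg(\N)\}
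=\{(R+P,\,Q,\,G):\rv\in\Reg(\N)\}.
\end{align*}
\end{proposition}

\begin{proof}
In each line, the first set lies in the second by taking $A$ or $Y$ trivial in
Theorem~\ref{thm:main}, and the second clearly lies in the third. To show that
the third lies in the first, it suffices by linearity and continuity to consider
$\rv\in\Reg_\sigma$ for one ensemble state of an arbitrary channel.

For the first line, measure $A$ in an orthonormal basis, with outcome $Y_1$. Given
$XYY_1$, the state of $BEF$ is pure. Hence
\[
I(A\rangle BXY)=I(Y_1;B|XY)-I(Y_1;EF|XY)\leq I(Y_1;B|XY)-I(Y_1;E|XY).
\]
Insert this into \eqref{eq:3}--\eqref{eq:5}, and drop the negative term in
\eqref{eq:3}. The chain rule gives the three private dynamic inequalities for
$(R,P+Q+G,S)$, with $YY_1$ in place of $Y$.

For the second line, decompose each $\rho_{xy}^{AA'}$ into pure states with label
$Y_1$, and use $XYY_1$ as the single classical variable. By data processing,
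$b_1,b_2,b_3$ do not decrease. Then \eqref{eq:1}--\eqref{eq:3} give the quantum
dynamic inequalities for $(R+P,Q,G)$.
\end{proof}

\begin{corollary}
Let $\N$ be finite-dimensional and $\gamma>0$. There are $\alpha>0$ and $n_0$ such
that an $n$-code with $n\geq n_0$ has fidelity less than $2^{-\alpha n}$ whenever
$(R,P+Q+G,S)$ has distance at least $\gamma$ from $\Reg_{\mathrm{RPS}}(\N)$, or
$(R+P,Q,G)$ has distance at least $\gamma$ from $\Reg_{\mathrm{CQE}}(\N)$.
\end{corollary}

\begin{proof}
Both linear maps have norm at most $\sqrt3$. By Proposition~\ref{prop:slices},
$\rv$ has distance at least $\gamma/\sqrt3$ from $\Reg(\N)$, and
Theorem~\ref{thm:main}(c) applies.
\end{proof}

The case $Q=G=0$ is an exponential strong converse for the theorem
of~\cite{WH12}. It remains valid if the code borrows and returns any number of
qubits and ebits. The case $P=S=0$ is an exponential strong converse for the
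quantum dynamic capacity theorem, and it includes classical communication with
limited entanglement~\cite{Shor04}.

\section{Single-letter region for Hadamard channels}\label{sec:had}

Call an ensemble state \emph{pure} if every $\rho_{xy}^{AA'}$ is pure.

\begin{theorem}\label{thm:had}
Let $\N$ be a Hadamard channel with input dimension $d$. Then $\Reg(\N)$ is the
union of $\Reg_\sigma$ over pure ensemble states for a single use of $\N$ with
$|X|\leq d^2+5$ and $|Y|\leq d^2+3$.
\end{theorem}

We first simplify the region for degradable channels and then prove additivity.
Both steps use the following form of $b(\sigma)$, which holds because $AFA'$ and
$AFBE$ are pure given $XY$:
\begin{equation}\label{eq:bF}
\begin{aligned}
b_1&=H(B)+H(A'F|XY)-H(EF|XY),\\
b_2&=H(B|XY)-H(EF|XY),&
b_4&=H(B|X)-H(E|X)-H(F|EXY),\\
b_3&=H(B)-H(EF|XY),&
b_5&=H(B)-H(E|X)-H(F|EXY).
\end{aligned}
\end{equation}
Any ensemble of states on $A'F$ defines an ensemble state, with $A$ as the
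purifying system. For pure ensemble states, $F$ is trivial.

\begin{lemma}\label{lem:deg}
If $\N$ is degradable, then for each ensemble state $\sigma$ there is a pure
ensemble state $\sigma'$ with $b(\sigma)\leq b(\sigma')$.
\end{lemma}

\begin{proof}
Decompose each $\rho_{xy}^{AA'}$ into pure states and append the label to $Y$. By
data processing, $b_1,b_2,b_3$ do not decrease. By \eqref{eq:bF}, $b_4$ and $b_5$
increase by $H(F|EXY)_\sigma$. This is nonnegative, since
$H(F|EXY)\geq H(F|BXY)$ by degradability and $H(F|EXY)+H(F|BXY)\geq0$ by weak
monotonicity.
\end{proof}

The next proof conditions on the measurement in the degrading map, as
in~\cite{BHTW10,WH12a,WH12}. The second channel need not be degradable.

\begin{lemma}\label{lem:add}
Let $\N$ be a Hadamard channel and $\mathcal{M}$ any channel. For each ensemble
state $\sigma$ for $\N\otimes\mathcal{M}$, there are a pure ensemble state
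$\sigma_1$ for $\N$ and an ensemble state $\sigma_2$ for $\mathcal{M}$ with
$b(\sigma)\leq b(\sigma_1)+b(\sigma_2)$.
\end{lemma}

\begin{proof}
Let $X_0$ be the outcome of the measurement of $B_1$ in the degrading map. There
is a chain of channels $A_1'\to B_1\to X_0\to E_1$, which reproduces the joint
state of $E_1$ with $X$, $Y$, $F$, and the systems of the second channel. The
chain rule and data processing give
\begin{align*}
H(B_1B_2)&\leq H(B_1)+H(B_2),\\
H(B_1B_2|N)&\leq H(B_1|N)+H(B_2|NX_0)\qquad(N=X\text{ or }XY),\\
H(A_1'A_2'F|XY)&\leq H(A_1'|XY)+H(A_2'F|XX_0Y),\\
H(E_1E_2F|XY)&\geq H(E_1|XY)+H(E_2F|XX_0Y),\\
H(E_1E_2|X)&\geq H(E_1|X)+H(E_2|XX_0),\\
H(F|E_1E_2XY)&\geq H(F|E_2XX_0Y).
\end{align*}
Let $\sigma_1$ consist of purifications of the states $\rho_{xy}^{A_1'}$. Let
$\sigma_2$ have the classical variables $XX_0$ and $Y$, and the states of $A_2'F$
conditioned on $(x,x_0,y)$. Substitution into \eqref{eq:bF} proves all five
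inequalities.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:had}]
Let $\sigma$ be an ensemble state for $\N^{\otimes k}$. Use Lemma~\ref{lem:add}
$k-1$ times and Lemma~\ref{lem:deg} once. This gives pure single-use states with
$b(\sigma)\leq\sum_{i=1}^kb(\sigma_i)$. Mix them uniformly and record $i$ in $X$.
In \eqref{eq:bF} the conditional entropies average and $H(B)$ is concave, so the
mixture $\bar\sigma$ has $b(\bar\sigma)\geq b(\sigma)/k$.

For each $x$, Carath\'eodory's theorem leaves at most $d^2+3$ values of $y$ while
preserving the average input and the averages of $H(A')$, $H(B)$, and $H(E)$. A
second application leaves at most $d^2+5$ values of $x$ while preserving the
overall input and the five conditional entropies that occur in \eqref{eq:bF} for
trivial $F$. We may take $|A|=d$. These ensembles form a compact set, so the union
of their regions is closed. Theorem~\ref{thm:main}(a) completes the proof.
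\end{proof}

\section{The quintuple region for special channels}\label{sec:special}

One two-parameter family of ensembles is optimal for both channels in this
section. The proofs are in the appendix.

\subsection{Dephasing channels}

Let $\N_\varrho$ be the qubit channel that multiplies the off-diagonal entries of
its input by $1-\varrho$, where $0<\varrho<1$. For $0\leq\nu\leq1/2$ put
\[
H_\varrho(\nu)=H_2\Big(\tfrac12+\tfrac12\sqrt{1-4\varrho(2-\varrho)\nu(1-\nu)}\Big).
\]

\begin{theorem}\label{thm:deph}
The region $\Reg(\N_\varrho)$ consists of the vectors that satisfy, for some
$0\leq\nu\leq\mu\leq1/2$,
\begin{align*}
R+P+2Q&\leq1+H_2(\nu)-H_\varrho(\nu),\\
Q+G&\leq H_2(\nu)-H_\varrho(\nu),&
P+S+Q+G&\leq H_2(\mu)-H_\varrho(\mu),\\
R+P+Q+G&\leq1-H_\varrho(\nu),&
R+P+S+Q+G&\leq1-H_\varrho(\mu).
\end{align*}
\end{theorem}

Write $b(\nu,\mu)$ for the vector of right sides, in the order of
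\eqref{eq:1}--\eqref{eq:5}. The private dynamic region needs only $\nu=0$, and
the quantum dynamic region needs only $\nu=\mu$. Every other choice gives a new
rate vector.

\begin{proposition}\label{prop:sep}
Embed $\Reg_{\mathrm{RPS}}(\N_\varrho)$ and $\Reg_{\mathrm{CQE}}(\N_\varrho)$ in
$\mathbb{R}^5$ as the slices of Proposition~\ref{prop:slices}. If
$0<\nu<\mu\leq1/2$, the achievable vector $\Lambda^{-1}b(\nu,\mu)$ lies outside
the closed convex hull of
$(\Reg_{\mathrm{RPS}}(\N_\varrho)\cup\Reg_{\mathrm{CQE}}(\N_\varrho))+\Reg_0$.
\end{proposition}

\subsection{Erasure channels}

The qubit erasure channel replaces its input by an orthogonal flag with
probability $\epsilon$, and otherwise transmits it unchanged.

\begin{theorem}\label{thm:era}
For $0<\epsilon\leq1/2$, the quintuple capacity region of the qubit erasure
channel consists of the vectors that satisfy, for some $0\leq u\leq v\leq1$,
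\begin{align*}
R+P+2Q&\leq(1-\epsilon)(1+u),\\
Q+G&\leq(1-2\epsilon)u,& P+S+Q+G&\leq(1-2\epsilon)v,\\
R+P+Q+G&\leq1-\epsilon-\epsilon u,& R+P+S+Q+G&\leq1-\epsilon-\epsilon v.
\end{align*}
\end{theorem}

\section{Conclusion}

We have determined the net rates at which a finite-dimensional quantum channel
exchanges public bits, private bits, secret key, qubits, and ebits, which answers
the question raised in~\cite{WH12}. The boundary of the region is a sharp
threshold, beyond which the fidelity falls exponentially. The two triple
trade-offs are slices of the region and inherit this property.

The general formula is regularized, as are the two that it extends, and it would
be useful to find further channels for which one use suffices. Our proof gives a
strong converse exponent of order $\gamma^2/\log^2(1/\gamma)$ at small distance
$\gamma$ from the region. The exact exponent, which is known for unassisted
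private communication~\cite{CHT26}, remains open here. So does the five-resource
trade-off for a shared noisy state in place of a channel.

\appendix
\section{Proofs}

For $0\leq\nu\leq\mu\leq1/2$, define a pure ensemble state $\sigma_{\nu\mu}$ as
follows. The bit $X$ is uniform, $Y$ is obtained from $X$ through a binary
symmetric channel, and $\rho_{xy}^{AA'}$ purifies
$(1-\nu)\proj y+\nu\proj{y\oplus1}$. The crossover probability is chosen so that
the input given $X=x$ is $(1-\mu)\proj x+\mu\proj{x\oplus1}$. The average input is
maximally mixed.

\begin{lemma}\label{lem:conc}
For $0<\varrho<1$, the function $\Psi$ defined on $[0,H_\varrho(1/2)]$ by
$\Psi(H_\varrho(\nu))=H_2(\nu)-H_\varrho(\nu)$ is strictly increasing and strictly
concave.
\end{lemma}

\begin{proof}
Put $\mathcal{E}(u)=H_2(\frac12+\frac12\sqrt{1-u})$, $u=4\nu(1-\nu)$, and
$\lambda=\varrho(2-\varrho)\in(0,1)$. Then $H_2(\nu)=\mathcal{E}(u)$ and
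$H_\varrho(\nu)=\mathcal{E}(\lambda u)$. The slope of $\Psi$ is $m(u)-1$, where
$m(u)=\mathcal{E}'(u)/(\lambda\,\mathcal{E}'(\lambda u))$. For $0<u<1$,
differentiation and the substitution $z=e^w/\sqrt{1+e^{2w}}$ give
\[
2\ln2\cdot\mathcal{E}'(u)=\frac{\operatorname{artanh}\sqrt{1-u}}{\sqrt{1-u}}
=\int_0^1\frac{dz}{1-(1-u)z^2}
=\int_{-\infty}^\infty\frac{e^w\,dw}{\sqrt{1+e^{2w}}\,(1+ue^{2w})}.
\]
The last integral shows that $\mathcal{E}'(u)$ strictly decreases and
$u\,\mathcal{E}'(u)$ strictly increases. Hence $1<m(u)<1/\lambda$, and $\Psi$ is
strictly increasing.

The last integrand is jointly log-concave in $(\ln u,w)$. By Pr\'ekopa's theorem
that marginals of log-concave functions are log-concave~\cite{P73},
$\ln\mathcal{E}'(u)$ is concave in $\ln u$. So $m$ is nonincreasing. As $u\to0$,
$\mathcal{E}'(u)$ is asymptotic to a multiple of $\ln(1/u)$, and therefore
$m(u)\to1/\lambda$. Thus $m$ is not constant. Being real analytic and
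nonincreasing on $(0,1)$, it is strictly decreasing.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:deph}]
The channel has the extension $\ket i\mapsto\ket i^B\ket{\xi_i}^E$ with
$\langle\xi_0|\xi_1\rangle=1-\varrho$, so it is a Hadamard channel. An input whose
smaller diagonal entry is $\nu'$ has $H(E)=H_\varrho(\nu')$. Its entropies $H(A')$
and $H(B)$ are at most $H_2(\nu')$, with equality if it is diagonal. By
\eqref{eq:bF}, $b(\sigma_{\nu\mu})=b(\nu,\mu)$.

Conversely, take a pure single-use ensemble state $\sigma$. Define $\nu$ and $\mu$
by $H_\varrho(\nu)=H(E|XY)$ and $H_\varrho(\mu)=H(E|X)$, so that $\nu\leq\mu$. By
Lemma~\ref{lem:conc} and Jensen's inequality, $H(A'|XY)$ and $H(B|XY)$ are at most
$H_2(\nu)$, and $H(B|X)\leq H_2(\mu)$. Since $H(B)\leq1$, we get
$b(\sigma)\leq b(\nu,\mu)$. Theorem~\ref{thm:had} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sep}]
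A vector with $Q=G=0$ that satisfies the inequalities of Theorem~\ref{thm:deph}
still satisfies them when $\nu$ is replaced by $0$. A vector with $P=S=0$ still
satisfies them when $\mu$ is replaced by $\nu$. Hence every $\rv$ in the closed
convex hull obeys $\Lambda\rv\leq\mathbb{E}\,b(\nu',\mu')$ for some random pair
$(\nu',\mu')$ in the compact set where $\nu'=0$ or $\nu'=\mu'$.

Suppose $b(\nu,\mu)\leq\mathbb{E}\,b(\nu',\mu')$. The third coordinate gives
$\mathbb{E}H_\varrho(\nu')\leq H_\varrho(\nu)$. The second coordinate and
Lemma~\ref{lem:conc} then give
\[
\Psi(H_\varrho(\nu))\leq\mathbb{E}\,\Psi(H_\varrho(\nu'))
\leq\Psi(\mathbb{E}H_\varrho(\nu'))\leq\Psi(H_\varrho(\nu)).
\]
Strict concavity and strict monotonicity force $\nu'=\nu$ almost surely. In the
same way, the fourth and fifth coordinates force $\mu'=\mu$. This contradicts
$0<\nu<\mu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:era}]
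We average entropies over subsets, a method used for erasures in~\cite{GHW22}. All
tensor powers of the channel are degradable, so by Lemma~\ref{lem:deg} it suffices
to consider a pure ensemble state $\sigma$ for $n$ uses. Let $\mathcal{I}$ contain
each of $1,\dots,n$ independently with probability $t$. For $N=X$ or $XY$, put
$\varphi_N(t)=\mathbb{E}\,H(A'_{\mathcal{I}}|N)$. Since Bob and Eve both know the
erasure pattern,
\[
H(B^n|N)=nH_2(\epsilon)+\varphi_N(1-\epsilon),\qquad
H(E^n|N)=nH_2(\epsilon)+\varphi_N(\epsilon),
\]
and $H(B^n)\leq nH_2(\epsilon)+n(1-\epsilon)$. The chain rule gives
\[
\frac{\varphi_N(t)}t=\sum_{i=1}^n\mathbb{E}\,
H\big(A_i'\,\big|\,A'_{\mathcal{I}\cap\{1,\dots,i-1\}}N\big).
\]
The random sets can be coupled so that they grow with $t$. By strong
subadditivity, the right side is then nonincreasing in $t$.

Put $u=\varphi_{XY}(\epsilon)/(n\epsilon)$ and
$v=\varphi_X(\epsilon)/(n\epsilon)$, so that $0\leq u\leq v\leq1$. Since
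$\epsilon\leq1-\epsilon$,
\[
\varphi_{XY}(1)\leq nu,\qquad\varphi_{XY}(1-\epsilon)\leq n(1-\epsilon)u,\qquad
\varphi_X(1-\epsilon)\leq n(1-\epsilon)v.
\]
Substitution into \eqref{eq:bF} bounds $b(\sigma)/n$ by the right sides in the
theorem. These are attained for $n=1$ by $\sigma_{\nu\mu}$ with $H_2(\nu)=u$ and
$H_2(\mu)=v$. The stated region is closed, so Theorem~\ref{thm:main}(a) completes
the proof.
\end{proof}

\end{document}
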